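# HOW MUCH BENDING PAYS: SHARP RATES FOR DESCENT ALONG CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many polynomial arcs of degree $k$ a descent method needs to reach an $\epsilon$-stationary point of a smooth nonconvex objective. Each arc must remain in the current sublevel set and give sufficient decrease. With bounded derivatives up to order $p+1$, $p\ge4$, and in any fixed dimension $d\ge k+2$, the worst-case number is $\Theta(\epsilon^{-\theta})$, where

$$\theta=\frac43-3\Big(\frac13-\frac1p\Big)\Big(\frac13-\frac1{2k+1}\Big).$$

The upper bound uses only function values and no chart, and the lower bound allows complete knowledge of the objective. The gain disappears when the dimension grows. Lines attain the exponent $4/3$ in every dimension, and no fixed degree improves it once the dimension is of order $\log(1/\epsilon)$. For monotone arcs, with no sufficient-decrease condition, the sharp count on polynomial objectives in a bounded region is $\Theta(\epsilon^{-1/(2k+1)})$.

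## 1 INTRODUCTION

A line search in a narrow curved valley stops at the wall, and a curved search can go further. Anonymous (2027, Theorem A.16) quantifies this for $A(s-t^2)^2+\mu(1-t)^2$. Segments that remain in the current sublevel set need order $(A/\mu)^{1/4}$ steps, while one parabola in a supplied, aligned chart reaches the minimum. The floor of that valley is itself a parabola, so the example leaves the general question open. How much does bending gain on an arbitrary smooth objective, when no chart is given and no polynomial follows the floor exactly?

**Counting accepted arcs.** Like that work, we constrain the path a method accepts and leave its information unrestricted. We count the arcs needed to reach a point with gradient norm at most $\epsilon$. Our upper bounds also count every function evaluation.

**Degree, smoothness, and dimension.** Table 1 shows the answer. Bending improves the exponent when the objective is smooth beyond fourth order and the dimension is bounded. The exponent is symmetric in $p$ and $2k+1$, so one more degree of the curve plays the same role as two more derivatives of the objective.

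Table 1: Worst-case exponent of $1/\epsilon$. The first four rows are sharp, the fourth up to logarithms.

| Accepted steps | $p=4$ | $p=5$ | $p\to\infty$ |
|---|---|---|---|
| Lines, fixed dimension | $4/3$ | $4/3$ | $4/3$ |
| Degree 2, fixed dimension | $13/10$ | $32/25$ | $6/5$ |
| Degree 3, fixed dimension | $9/7$ | $44/35$ | $8/7$ |
| Any fixed degree, unrestricted dimension | $4/3$ | $4/3$ | $4/3$ |
| Only endpoints tested (upper bound of Birgin et al., 2017) | $5/4$ | $6/5$ | $1$ |

**Contributions.**

- *The exact exponent in fixed dimension.* A chart-free, value-only method attains $\theta$, and no method in the class does better (Theorem 3).
- *The dimension-free exponent.* One monotone segment extracts the full worst-case benefit of a third-order model. Curves of any fixed degree improve on this by at most logarithmic factors (Theorem 4).
- *Sharp counts for all monotone methods.* These cover lines on smooth objectives and every degree on polynomials. On the valley above, monotone segments need the cube root of $A/\mu$ (Theorem 5).

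## 2 RELATED WORK

**Curved paths.** Curvilinear searches were developed to use negative curvature (Moré & Sorensen, 1979; Goldfarb, 1980). Geodesic acceleration and its higher-order versions follow least-squares valleys (Transtrum et al., 2011; Brooks, 2023). The closest lower bounds are those of Anonymous (2027) and of Jarre (2013), who proves that piecewise linear descent on Nesterov's Chebyshev–Rosenbrock function needs exponentially many segments. Both concern lines on a particular family. Our high-dimensional example borrows the frequency doubling of that function.

**Complexity of stationarity.** Regularized models of order $p$ need $O(\epsilon^{-1-1/p})$ iterations (Birgin et al., 2017), which is optimal in high dimension (Carmon et al., 2020). Their steps may cross barriers. The best line-search bound we know is $O(\epsilon^{-3/2})$ (Royer & Wright, 2018). Doikov & Grapiglia (2023) implement second-order regularization from values, and Zhou et al. (2026) study gradient queries under higher smoothness.

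**Cubics and semialgebraic geometry.** Ahmadi & Zhang (2022) use the affine Hessian of a cubic to characterize its local minima, and Silina & Zhang (2022) build a third-order Newton method on this. D'Acunto & Kurdyka (2006) control gradient trajectories through semialgebraic valley curves. We use the parametrization lemma of Yomdin (1987) and Gromov (1987) in the cellular form of Binyamini & Novikov (2021). Our recursion preserves a cone of the kind used by Ekeland (1974).

## 3 DESCENT ALONG POLYNOMIAL ARCS

**Objectives and arcs.** Let $\mathcal F_p$ consist of the $F\in C^{p+1}(\mathbb R^d)$, with a starting point $x_0$, such that

$$\|D^jF\|\le1\quad(2\le j\le p+1),\qquad F(x_0)-\inf F\le1 .$$

Norms of derivatives are Euclidean operator norms. A point is *$\epsilon$-stationary* if $|\nabla F|\le\epsilon$ there. An *arc* is a polynomial map $\gamma:[0,1]\to\mathbb R^d$ of degree at most $k$, and a *chain* is a sequence of arcs joined end to end. Throughout, $m=2k+1$.

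An arc is *monotone* if $F\circ\gamma$ is nonincreasing. An exact search that descends to the first local minimizer produces such an arc. An arc is *$\sigma$-sufficient* if

$$F\circ\gamma\le F(\gamma(0))\ \text{ on }[0,1],\qquad F(\gamma(0))-F(\gamma(1))\ge\sigma\,|\nabla F(\gamma(0))|\operatorname{len}\gamma. \tag{1}$$

For segments, the first condition is that of Anonymous (2027). The second is the descent condition of Absil et al. (2005), which follows from Armijo's rule and the angle condition. Both are invariant under positive scaling of $F$ and dilation of $x$.

**Where $2k+1$ comes from.** Let $\zeta$ be a path, $g=\nabla f\circ\zeta$, and $e$ a perturbation, with $\zeta'$ and $e'$ bounded. If the second and third derivatives of $f$ are $O(M)$, Taylor expansion and $g'=\nabla^2f\,\zeta'$ give

$$\big(f(\zeta+e)\big)'=(f\circ\zeta)'+g\cdot e'+g'\cdot e+O\big(M|e||e'|+M|e|^2\big). \tag{2}$$

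Suppose $g$ and $g'$ are of the order of the slope along $\zeta$. The tangent is then almost Hessian-conjugate to every direction, so $\zeta$ is a chart-free analogue of the conjugate curves of Anonymous (2027). Interpolation of degree $k$ over length $h$ leaves the stiff error $Mh^{2k+1}$. The same cancellation underlies Wigner's $2n+1$ rule in perturbation theory.

**Where $4/3$ comes from.** Two facts show that terms of degree at most three, however large, do not force a path to bend.

**Proposition 1 (One segment suffices for a cubic).** *Let $\Phi$ be a polynomial of degree at most three on $\mathbb R^d$ with $\nabla\Phi(0)\ne0$. Then $\Phi$ is nonincreasing along a whole ray from $0$, or along a segment from $0$ to a local minimizer.*

**Proposition 2 (Fourth derivatives bound the walls).** *Let $M\ge1$ and $\|D^4f\|\le M$ on the unit ball. Suppose $|f|\le M$, $|\nabla f|\le M$, and $\nabla^2f\succeq-MI$ on a subset $Y$ of that ball. Then $|f|\le CM$ on the convex hull of $Y$, with an absolute constant $C$.*

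## 4 INSTANCES: TWO VALUE-ONLY METHODS

**The line method.** Fit a cubic to nearby values, add a multiple of the squared distance to the incumbent, and follow the direction from Proposition 1. A small tilt absorbs the fitting error.

**The curve method.** Fit a polynomial $P$ of degree $p$ in a ball of radius of order $\epsilon^{1/p}$, run Algorithm 1 on it, and repeat. Outside a bounded number of short intervals of levels, every small-gradient point lies on a path to which (2) applies. We call these paths *tracks* and the intervals *exceptional*. The number of exceptional intervals does not grow as they are made shorter, so recursion crosses them cheaply. Appendix A.3 gives the constants.

**Algorithm 1** Descend$(w,\epsilon)$. Return once $P$ has dropped by $w$ or $|\nabla P|\le\epsilon$.

1. If $w$ is small against $\epsilon^2$, take one gradient step and return.
2. [settle] Call Descend with the remaining drop and the larger threshold $\epsilon/\delta$.
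3. [follow] If the level is not exceptional, interpolate a track down to the next exceptional level. If the curvature is strongly negative, finish with one segment instead.
4. [cross] Call Descend with drop at most $2\delta w$ and threshold $\epsilon$. Go to step 2.

## 5 GUARANTEES AND THEIR SCOPE

Values and arithmetic are exact, and computation between evaluations is not charged. Lower bounds hold for all sufficiently small $\epsilon$. They apply to every chain, so they cover randomized methods and methods that know $F$.

**Theorem 3 (The exponent in fixed dimension).** *Let $p\ge4$, $k\ge1$, and $\theta=1+\frac1p+\frac1m-\frac3{pm}$.*

*(a) For every $d$ there are $\sigma>0$ and a deterministic method that reaches an $\epsilon$-stationary point of every $F\in\mathcal F_p$ along $O(\epsilon^{-\theta})$ monotone, $\sigma$-sufficient arcs. It uses $O(\epsilon^{-1-1/p})$ function values. All constants depend only on $d,p,k$.*

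*(b) For $d\ge k+2$ and every $\sigma\in(0,1]$, some $F\in\mathcal F_p$ requires $\Omega(\epsilon^{-\theta})$ $\sigma$-sufficient arcs.*

Since $\theta>1+1/p$, no fixed degree recovers the rate of steps that may cross barriers.

**Theorem 4 (The dimension-free exponent).** *Let $p\ge3$ and $\epsilon\le1/2$.*

*(a) In every dimension, a deterministic method using $\binom{d+3}{3}$ values per iteration reaches an $\epsilon$-stationary point of every $F\in\mathcal F_p$ along at most $1+11\epsilon^{-4/3}$ monotone segments. A variant uses $O(\epsilon^{-4/3}\log(1/\epsilon))$ monotone, $\frac1{128}$-sufficient segments, with an absolute constant.*

*(b) Fix $k$ and $\sigma\in(0,1]$. In dimension $2\lceil\log_2(1/\epsilon)\rceil+1$, some $F\in\mathcal F_p$ requires at least $c_p\,\sigma^{2/3}\big(k\epsilon\log(1/\epsilon)\big)^{-4/3}$ $\sigma$-sufficient arcs.*

The next theorem makes no sufficient-decrease assumption.

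**Theorem 5 (All monotone methods).**

*(a) For every $p\ge3$, some $F\in\mathcal F_p$ on $\mathbb R^2$ requires $\Omega(\epsilon^{-4/3})$ monotone segments.*

*(b) Let $P$ be a polynomial of degree at most $p$ with coefficients bounded by $L$, and suppose $\{P\le P(x_0)\}\subset B(0,L)$. Then $O_{d,p,k,L}(\epsilon^{-1/m})$ monotone arcs reach an $\epsilon$-stationary point.*

*(c) The order in (b) is sharp. On*

$$V_\mu(t,s)=\sum_{j=2}^{k+1}(s_j-t^j)^2+\mu(1-t)^2,$$

*started on the valley floor at $t=-1$, the least number of monotone arcs that reach $V_\mu\le\mu$ is $\Theta(\mu^{-1/m})$.*

For $k=1$, part (c) is the valley of Anonymous (2027), who asks whether value-decreasing methods attain its fourth-root bound. They do not if the value must decrease along each segment.

## 6 LIMITATIONS AND CONCLUSION

Bending lowers the worst-case exponent from $4/3$ to $\theta$ in fixed dimension, even without a chart, and this gain vanishes in logarithmic dimension. The curve method establishes a rate and is not a practical solver, since its constants come from semialgebraic parametrization. The lower bounds count accepted arcs and do not constrain steps that cross barriers. Theorems 3(b) and 4(b) use sufficient decrease to stop a method from travelling high on the valley wall. For $k\ge2$, the exponent on $\mathcal F_p$ without that condition remains open.

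## AI USE STATEMENT

An AI system wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS

We write $\operatorname{osc}$ for maximum minus minimum. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on the fixed parameters of the statement.

### A.1 Two properties of cubics

*Proof of Proposition 1.* Put $q_h(t)=\frac{d}{dt}\Phi(th)$ and $S=\{h:q_h\le0\text{ on }[0,1]\}$. The set $S$ is closed and star-shaped, so it contains a ray if it is unbounded. Assume it is compact, and let $h$ minimize $\Phi$ on $S$.

Since $\nabla\Phi(0)\ne0$, we have $\Phi(h)<\Phi(0)$. Thus $q_h$ is a nonzero polynomial of degree at most two. By minimality it is positive just after $t=1$. Hence

$$q_h(t)=(t-1)(\alpha+\beta t),\qquad\alpha\ge0,\quad\alpha+\beta>0 .$$

If $\alpha=0$, then $q_{-h}(t)=-\beta t(t+1)\le0$ for all $t\ge0$, contradicting compactness. So $q_h<0$ on $[0,1)$ and $q_h'(1)>0$.

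For $\tilde h$ near $h$, the polynomial $q_{\tilde h}$ is therefore negative up to a zero $\tilde t$ near $1$, and increasing on a fixed neighborhood of $1$. Then $\tilde t\tilde h\in S$ and $\Phi(\tilde h)\ge\Phi(\tilde t\tilde h)\ge\Phi(h)$. □

*Proof of Proposition 2.* Let $\varphi$ be the cubic Taylor polynomial of $f$ at $0$. On the ball its values, gradients, and Hessians differ from those of $f$ by at most $M$. Let $\mathcal B$ be the symmetric tri-affine form with $\mathcal B(a,a,a)=\varphi(a)$. Expansion at $a$ gives

$$\mathcal B(a,b,c)=\varphi(a)+\tfrac13\nabla\varphi(a)\cdot(b+c-2a)+\tfrac16\nabla^2\varphi(a)[b-a,c-a].$$

Take $a,b,c\in Y$. The formula gives $\mathcal B(a,a,b)=O(M)$, and exchanging $a$ and $b$ gives $\mathcal B(a,b,b)=O(M)$. Hence $\nabla^2\varphi(a)[b-a,b-a]=O(M)$.

Cauchy–Schwarz for the positive semidefinite form $\nabla^2\varphi(a)+2MI$ now gives $\nabla^2\varphi(a)[b-a,c-a]=O(M)$. So $\mathcal B=O(M)$ on $Y^3$. Every value of $\varphi$ on the convex hull is a convex combination of such values. □

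### A.2 Tracks exist outside a few short intervals of levels

We use the cellular Yomdin–Gromov lemma, in its uniform form for families (Binyamini & Novikov, 2021). Fix $s\ge1$ and a semialgebraic family of subsets of a bounded cube. Each member is the union of the images of boundedly many $C^s$ maps $\phi$ with these properties:

- The domain of $\phi$ is a product of copies of $(0,1)$ and $\{0\}$.
- The derivatives of $\phi$ up to order $s$ are uniformly bounded.
- The component $\phi_i$ depends only on the first $i$ variables and is increasing in the $i$th.
- The maps range over finitely many semialgebraic families.

**Lemma A.1 (Tracks).** *Fix $s$ and a semialgebraic family of compact sets $Z\subset[0,1]\times[-1,1]^n$. There is $J$, and for every $\delta>0$ there is $B$, such that each $Z$ has an exceptional set $E$ as follows. The set $E$ is a union of at most $J$ closed intervals of length at most $\delta$. If $I$ is a component of $[0,1]\setminus E$, every point of $Z$ over $I$ lies on the graph of a map $\bar I\to\mathbb R^n$ that has $C^s$ norm at most $B$ and graph contained in $Z$.*

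*Proof.* Take a cellular parametrization of order $s+1$. For each $\phi$, put into $E$ the endpoints of the range of $\phi_1$, and the closures of the images of the components of $\{\phi_1'\le\delta\}$. Each image has length at most $\delta$. Their number is bounded independently of $\delta$, because $\delta$ is one more parameter of a semialgebraic family.

Suppose $\phi_1(t_1)\in I$. Then $I$ lies in the range of $\phi_1$, and $\phi_1'>\delta$ on its preimage. The required graph is $\lambda\mapsto\phi(\phi_1^{-1}(\lambda),t_2,t_3,\dots)$. Its derivatives up to order $s+1$ are bounded in terms of $\delta$, so it extends to $\bar I$ in $C^s$. The extension stays in the compact set $Z$. □

### A.3 Descent on a polynomial

**Proposition A.2.** *Fix $d,p,k$, $L\ge1$, and $0<\beta\le1/m$. There are $c\in(0,\frac12]$ and $C$ with the following property. Let $P$ have degree at most $p$, let $w,\epsilon>0$, and suppose $\|D^2P\|,\|D^4P\|\le L$ on $B(x,2w/\epsilon)$. Then a chain of at most*

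$$C\big[1+(w^3/\epsilon^4)^{1/m}+(w/\epsilon^2)^\beta\big]$$

*arcs, each satisfying*

$$(P\circ\gamma)'\le-c\max\{\epsilon,|\nabla P(\gamma(0))|\}\,|\gamma'|, \tag{A.1}$$

*leads from $x$ to a point $y$ with*

$$\tfrac\epsilon2|y-x|\le P(x)-P(y)\le w, \tag{A.2}$$

*and either $P(x)-P(y)=w$ or $|\nabla P(y)|\le\epsilon$.*

*Proof.* **Base case.** Let $w\le\epsilon^2/(4L)$ and $G=|\nabla P(x)|$. If $G\le\epsilon$, use the empty chain. Otherwise the negative gradient direction has slope at most $-G/2$ up to distance $2w/\epsilon\le\epsilon/(2L)$. Follow it until $P$ has dropped by $w$.

**Normalization.** In all other cases put

$$f(u)=\frac{P(x+2wu/\epsilon)-P(x)}{w},\qquad M=1+16Lw^3/\epsilon^4 .$$

Then $|\nabla f|=2|\nabla P|/\epsilon$, and $\|D^4f\|\le M$ on the unit ball. Call $-f(u)$ the *depth* of $u$. Condition (A.2) defines the compact set $\mathcal C=\{|u|\le-f(u)\le1\}$. For constants $\delta\le1/4$ and $\Lambda\ge2/\delta$ chosen below, let

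$$X=\{u\in\mathcal C:|\nabla f(u)|\le2/\delta\},\qquad Y=\{u\in X:\nabla^2f(u)\succeq-\Lambda MI\}.$$

Suppose $Y$ has affine dimension $n\ge1$. John's theorem gives an injective affine map $\Psi:\mathbb R^n\to\mathbb R^d$ with

$$\Psi(B(0,1/n))\subset\operatorname{conv}Y\subset\Psi(B(0,1)).$$

Its linear part has norm at most $n$. Apply Lemma A.1 with $s=k+1$ to the compact sets

$$Z=\{(-f(u),\Psi^{-1}u,\tfrac\delta2\nabla f(u)):u\in Y\},$$

$$Z'=\{(-f(u),u,\tfrac\delta2\nabla f(u),z):u\in X,\ 0<|z|\le1,\ |z|^2\nabla^2f(u)z=-\Lambda Mz\}.$$

If $Y$ has at most one point, omit $Z$ and declare the depth of that point exceptional.

Let $E$ be the union of the exceptional sets and $[1-\delta,1]$. It consists of at most $J$ intervals of length at most $\delta$. The coefficients of $f$ and $\Psi$, and the numbers $\delta$ and $\Lambda M$, are parameters of semialgebraic families. So $J$ depends only on $d,p,k$, and the track bound $B$ depends only on these and $\delta$. Fix $\delta$ with

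$$2J(2\delta)^\beta\le\tfrac12. \tag{A.3}$$

**Leaving through negative curvature.** Let $u\in X\setminus Y$ have depth outside $E$. We construct one segment to depth $1$. The implied constants in this step do not depend on $\Lambda$.

The Hessian $H$ at $u$ has an eigenvalue $-\Gamma<-\Lambda M$. An eigenvector $z$ with $|z|^2=\Lambda M/\Gamma$ gives a point of $Z'$. Write the track through it as $(\zeta,\frac\delta2g,z)$, and put $T=D^3f(u)$. Along the track,

$$f(\zeta(t))=-t,\qquad g=\nabla f(\zeta),\qquad\nabla^2f(\zeta)[z,z]=-\Lambda M .$$

Differentiating these identities at $u$ gives

$$g\cdot\zeta'=-1,\qquad H\zeta'=g',\qquad T[\zeta',\zeta',\cdot]=g''-H\zeta'',\qquad T[\zeta',z,z]=2\Gamma\,z\cdot z'.$$

Choose $v_0=\pm z/|z|$ with $T[v_0,v_0,v_0]\le0$. Using $Hv_0=-\Gamma v_0$ and $1/|z|\le(\Gamma/\Lambda)^{1/2}$, we obtain

$$T[\zeta',\zeta',\zeta']=O(1),\qquad T[\zeta',\zeta',v_0]=O(\Gamma),\qquad T[\zeta',v_0,v_0]=O(\Gamma^{3/2}\Lambda^{-1/2}).$$

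Put $v=v_0+(1+g\cdot v_0)\zeta'$. Then $|v|=O(1)$ and $g\cdot v=-1$. Since $\Gamma\ge\Lambda$,

$$H[v,v]=-\Gamma+O(1),\qquad T[v,v,v]\le O(\Gamma^{3/2}\Lambda^{-1/2}).$$

Let $0\le b\le2\Gamma^{-1/2}$. For large $\Lambda$ we have $|bv|\le\delta$. Also $|u|\le1-\delta$, so $u+bv$ lies in the unit ball. Taylor's theorem and $M\le\Gamma$ give

$$\frac{d}{db}f(u+bv)\le-1-\Gamma b\,\big(1-O(\Lambda^{-1/2})\big)\le-1-\Gamma b/2,$$

once $\Lambda$ is fixed large enough. The segment therefore reaches depth $1$ in this range of $b$, at a point of $\mathcal C$.

**Following a track.** Let $u\in Y$ have depth outside $E$. Constants may now depend on $\Lambda$. By Proposition 2, the polynomial $\tilde f=f\circ\Psi$ is $O(M)$ on $B(0,1/n)$. By equivalence of norms, all its derivatives are $O(M)$ on $B(0,2)$.

The track in $Z$ gives a path $\zeta$ in $\Psi^{-1}(Y)$ from $\Psi^{-1}u$ to the next depth in $E$. It satisfies $\tilde f(\zeta(t))=-t$, and both $\zeta$ and $\nabla\tilde f\circ\zeta$ have $C^{k+1}$ norm $O(1)$.

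Split its domain into intervals of length at most $h$. On each, let $\pi$ interpolate $\zeta$ at $k+1$ equally spaced nodes that include the endpoints. The error $e=\pi-\zeta$ has $|e|=O(h^{k+1})$ and $|e'|=O(h^k)$. By (2),

$$(\tilde f\circ\pi)'\le-1+O(h^k+Mh^{m})\le-\tfrac12$$

when $h$ is a small constant times $M^{-1/m}$. The $O(M^{1/m})$ arcs $\Psi\circ\pi$ form a chain with vertices in $Y$.

In both constructions, each arc starts in $X$ and lowers $f$ at a rate per unit length that is bounded below. So (A.1) holds with a fixed $c$.

**Recursion.** Starting from $u=0$, repeat the following round. Stop on reaching depth $1$ or when a call returns a point with $|\nabla P|\le\epsilon$.

1. Apply the construction recursively with threshold $\epsilon/\delta$ and the remaining drop. Unless it reaches depth $1$, it ends in $X$.
2. If the depth is outside $E$, use the applicable construction above. The depth is now in $E$.
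3. Apply the construction recursively with threshold $\epsilon$ and the smaller of $2\delta w$ and the remaining drop.

By (A.2) and the triangle inequality, each call ends in $\mathcal C$, and its ball lies in $B(x,2w/\epsilon)$. Its arcs satisfy (A.1) because its threshold is at least $\epsilon$. A round that does not stop leaves one exceptional interval behind, so there are at most $J$ rounds.

**Counting.** Put $\Pi=w^3/\epsilon^4$ and $\Xi=w/\epsilon^2$. A call has at most $2J$ children, and in each child both quantities shrink by a factor $2\delta$ or more. The recursion is therefore finite. By (A.3), the sums of $\Pi^{1/m}$ and of $\Xi^\beta$ over all calls are at most twice their values at the root.

A call outside the base case has $\Xi>1/(4L)$, so there are $O(1+\Xi^\beta)$ calls in total. Each contributes $O(1+\Pi^{1/m})$ arcs, with its own value of $\Pi$. Summing proves the bound. □

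### A.4 Proof of Theorem 3(a)

Take $c$ from Proposition A.2 with $L=2$ and $\beta=(1-3/p)/m$. Let $r=c_0\epsilon^{1/p}$. At the incumbent $x$, interpolate $F$ by a polynomial $P$ of degree $p$ on a fixed unisolvent set of $\binom{d+p}{p}$ points, scaled into $B(x,r)$. On that ball, $\|D^j(F-P)\|\lesssim r^{p+1-j}$ for $j\le p$. For small $c_0$ this gives

$$\|D^2P\|,\|D^4P\|\le2,\qquad|\nabla F-\nabla P|\le c\epsilon/4 .$$

Apply Proposition A.2 with threshold $\epsilon/2$ and drop $w=c\epsilon r/2$. By (A.1) the chain has length at most $r$, so it stays in the ball. On each arc,

$$(F\circ\gamma)'\le\tfrac12(P\circ\gamma)'\le-\tfrac c4|\nabla F(\gamma(0))|\,|\gamma'| .$$

The arcs are thus monotone and $c/4$-sufficient. The chain ends at an $\epsilon$-stationary point or lowers $F$ by at least $w/2$.

Repeating this takes $O(\epsilon^{-1-1/p})$ phases. Each uses $O(1)$ values and $O(\epsilon^{-(1-3/p)/m})$ arcs, which gives $O(\epsilon^{-\theta})$ arcs in total. □

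### A.5 Proof of Theorem 4(a)

Put $\omega=(\epsilon/8)^{2/3}/12$ and $\nu=\omega\epsilon/4$. Interpolation on a small enough stencil at $x$ gives a cubic $P$ with

$$|\nabla P(h)-\nabla F(x+h)|\le\nu+|h|^3/6\qquad(|h|\le1).$$

Let $g=\nabla P(0)$ and $G=|g|$. Stop if $G\le\epsilon/2$. Otherwise put $\Phi_\lambda(h)=P(h)+\frac\lambda2|h|^2$.

**From the model to the objective.** Let $\lambda\ge12\omega$. Suppose $\Phi_\lambda$ is nonincreasing from $0$ to $\ell v$, where $|v|=1$ and $\ell\le\min(1,\sqrt\lambda)$. Put $\tilde v=v-\omega g/G$. For $t\le\ell$, the Hessian bound gives

$$\frac{d}{dt}F(x+t\tilde v)\le\big(-\lambda t+\nu+t^3/6\big)+\omega t-\omega(G-\nu-2t)\le-\lambda t/2 .$$

The segment to $x+\ell\tilde v$ is therefore monotone, has length at most $2\ell$, and lowers $F$ by at least $\lambda\ell^2/4$. If $\ell v$ is a critical point of $\Phi_\lambda$, then also

$$|\nabla F(x+\ell\tilde v)|\le\tfrac54\lambda\ell+\nu. \tag{A.4}$$

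**Monotone segments.** Take $\lambda=(\epsilon/2)^{2/3}$. Proposition 1 gives a nonincreasing segment of length $\sqrt\lambda$, or a shorter one that ends at a critical point. The first lowers $F$ by at least $\lambda^2/4\ge\epsilon^{4/3}/11$. The second reaches an $\epsilon$-stationary point by (A.4).

**Sufficient segments.** On the initial sublevel set $|\nabla F|\le\sqrt2$, so $G\le2$. Put $\lambda_0=(G/4)^{2/3}$. If $\Phi_{\lambda_0}$ has a nonincreasing segment of length $\sqrt{\lambda_0}$ from $0$, use it. This lowers $F$ by $\Omega(\epsilon^{4/3})$.

Otherwise no $\Phi_\lambda$ with $\lambda\ge\lambda_0$ has such a segment. Proposition 1 then gives nonincreasing segments to local minimizers $h_\lambda$, with $|h_\lambda|<\sqrt{\lambda_0}$. In particular $\lambda_0|h_{\lambda_0}|<G/4$.

Let $a=h_\lambda$ and $b=h_{2\lambda}$. The Hessian of $\Phi_{2\lambda}$ is affine, at least $\lambda I$ at $a$, and positive semidefinite at $b$. Its gradients at these points are $\lambda a$ and $0$. Hence $\lambda a\cdot(a-b)\ge\frac\lambda2|a-b|^2$, that is, $|b|\le|a|$. So doubling $\lambda$ at most doubles $\lambda|h_\lambda|$.

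This quantity cannot stay below $G/4$, since then $h_\lambda\to0$ and $\lambda|h_\lambda|=|\nabla P(h_\lambda)|\to G$. Some $\lambda=2^j\lambda_0$ therefore has $G/8\le\lambda|h_\lambda|<G/4$. Use its segment. By (A.4), the gradient norm at least halves.

In both cases $\lambda\ell\ge G/8$, so the decrease is at least $G\ell/32$ and the segment is $\frac1{128}$-sufficient. There are $O(\epsilon^{-4/3})$ steps of the first kind, and every run of steps of the second kind has length $O(\log(1/\epsilon))$. □

### A.6 Sufficient decrease confines a chain to the valley

Put $S=\pi(k+2)$. Let $\tau$ be one coordinate and $W\ge0$ a smooth function. Define $\Omega=\{W\le2S+2,\ \tau\le\tau_*\}$.

**Lemma A.3 (Confinement).** *Suppose the objective equals $U=W-\tau$ near $\Omega$, and that on $\Omega$:*

*(i) some coordinate $y$ satisfies $|y-\sin\tau|\le\frac12$;*

*(ii) $|\nabla U|\ge1/\sigma$ wherever $W\ge1$.*

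*Then a $\sigma$-sufficient chain that starts at $W=\tau=0$ stays in $\Omega$ until $\tau$ reaches $\tau_*$. Until then, $\operatorname{osc}\tau\le S$ on each arc.*

*Proof.* If an arc in $\Omega$ had $\operatorname{osc}\tau>S$, the polynomial $y$ would change sign $k+1$ times, which is impossible.

We show by induction that every vertex has $W\le S+1$. By the first condition in (1), $W$ increases from the start of an arc by no more than $\tau$ does. So $W\le2S+1$ while the arc is in $\Omega$, and the arc can leave only through $\tau=\tau_*$.

If the arc starts with $W\le1$, it ends with $W\le S+1$. Otherwise (ii) and (1) show that $U$ drops by at least the length of the arc. This is at least the gain in $\tau$, so $W$ is no larger at the end than at the start. □

Both examples below are dilations of such a function $U$. After dilation, we level off the linear term smoothly over a unit distance beyond $\Omega$, so that the objective is bounded below.

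*Proof of Theorem 3(b).* Use coordinates $(\tau,u_1,\dots,u_{k+1})$, and let the objective ignore any others. Put

$$e_0=u_1-\sin\tau,\qquad e_j=u_{j+1}-u_1u_j,\qquad Q=\sum_{j=1}^ke_j^2,\qquad W=Ae_0^2+\kappa Q,$$

where $A=A(k,\sigma)$ is large and $\kappa\ge A$.

On $\Omega$ all $|e_j|\le\frac12$, so $u$ is bounded. The triangular change of variables $(\tau,u)\mapsto(\tau,e)$ then has Jacobian and inverse Jacobian bounded in terms of $k$. Hence

$$|\nabla U|\ge c_k\big(1+A|e_0|+\kappa\sqrt Q\big)\ge c_k\big(1+\sqrt{AW}\big), \tag{A.5}$$

and Lemma A.3 applies.

**The cost of one arc.** Consider a sufficient arc in $\Omega$ with length $\ell$, initial gradient norm $G$, and $h=\operatorname{osc}u_1\le\ell$. Put $a=u_1(0)$ and $u_0=1$. Since $|u_j-u_1^j|\lesssim\sqrt Q$, the polynomial $(u_1-a)^{k+1}$ is within $O(\max\sqrt Q)$ of

$$\sum_j\binom{k+1}{j}(-a)^{k+1-j}u_j,$$

which has degree at most $k$. But $(u_1-a)^{k+1}$ has bounded degree, supremum norm at least $(h/2)^{k+1}$, and no terms of degree at most $k$. Equivalence of norms gives $\max Q\gtrsim h^{2k+2}$.

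The function $Ae_0^2-\tau$ has bounded gradient on $\Omega$. The sublevel condition and (A.5) therefore yield

$$\kappa h^{2k+2}\lesssim\kappa Q(\gamma(0))+\ell\lesssim G^2/\kappa+\ell .$$

Call the arc *long* if $h\ge K\kappa^{-1/m}$, where $K\ge1$. For a long arc, $K^mh\lesssim G^2/\kappa+\ell$. So $\ell\gtrsim Kh$ or $G\gtrsim K$. In either case $U$ drops by at least $\sigma G\ell\gtrsim Kh$.

**Summing.** Consider the arcs completed before $\tau$ reaches a large $\tau_*$. They lower $U$ by at most $\tau_*$ in total, so the long ones have $\sum h\lesssim\tau_*/K$.

On the other hand, $u_1$ follows $\sin\tau$ to within $\frac12$, and its total variation on an arc is at most $kh$. So all these arcs together have $\sum h\gtrsim\tau_*$. For a large constant $K$, it follows that there are $\Omega(\tau_*\kappa^{1/m})$ arcs.

**Scaling.** Take $\kappa=r^{3-p}$, $\tau_*=r^{-p-1}$, and $F(x)=c\,r^{p+1}U(x/r)$. With $x_j=ru_j$, the stiff term becomes the quartic $c\sum_j(rx_{j+1}-x_1x_j)^2$. Multiply it by a fixed nonnegative cutoff in $x_1,\dots,x_{k+1}$ that equals one on the unit ball.

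In $e_0$, replace $u_1$ by a smooth compactly supported function that equals $u_1$ on $[-2,2]$. The $j$th derivatives of this term are then $O(cr^{p+1-j})$. For small $r$, neither change affects a neighborhood of $\Omega$.

For a small constant $c$ we have $F\in\mathcal F_p$. Choose $r$ by $c\,c_kr^p=2\epsilon$. By (A.5), the dilated $\Omega$ contains no $\epsilon$-stationary point. The number of arcs is therefore $\Omega(r^{-p-1-(p-3)/m})=\Omega(\epsilon^{-\theta})$. □

### A.7 Logarithmic dimension removes the gain

The idea is to generate the fast oscillation $\sin\tau$ by repeated squaring, which costs only fourth derivatives.

*Proof of Theorem 4(b).* Let $n=\lceil\log_2(1/\epsilon)\rceil$, $R_j=2^{n-j}$, and $A=400kn^2/\sigma^2$. The variables are $\tau\in\mathbb R$ and $z_1,\dots,z_n\in\mathbb C$. Put

$$z_0=R_0e^{i\tau/R_0},\qquad e_j=z_j-\frac{z_{j-1}^2}{2R_{j-1}},\qquad W=A\sum_{j=1}^n|e_j|^2 .$$

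Where $W=0$ we have $z_j=R_je^{i\tau/R_j}$, so every variable moves at unit speed. The deviations $y_j=z_j-R_je^{i\tau/R_j}$ satisfy $y_0=0$ and

$$|y_j|\le|y_{j-1}|+\frac{|y_{j-1}|^2}{2R_{j-1}}+|e_j| .$$

On $\Omega$, Cauchy–Schwarz gives $\sum|e_j|\le\frac14$. Since $\sum_j1/R_{j-1}<1$, induction gives $|y_j|\le\frac12$. So (i) holds with $y=\operatorname{Im}z_n$.

**Gradient bounds.** We have $de_j=dz_j-\alpha_j\,dz_{j-1}$ with $|\alpha_j|\le1+1/(2R_{j-1})$. Every product of distinct $\alpha_j$ has modulus below $2$. Test $\nabla U$ against two vectors.

- The vector with $d\tau=1$ and all $de_j=0$ has norm at most $\sqrt{5n}$, and $dU=-1$ on it.
- The vector with $d\tau=0$ and all $de_j=e_j$ has norm at most $2n\sqrt{W/A}$, and $dU=2W$ on it.

Hence $|\nabla U|\ge\max\{(5n)^{-1/2},\sqrt{AW}/n\}$ on $\Omega$, and (ii) holds.

**Scaling.** Take $F(x)=c\,r^4A^{-1}U(x/r)$ and $\tau_*=A/r^4$, with $r$ defined by $cr^3/(A\sqrt{5n})=2\epsilon$. For small $\epsilon$ we have $1/R_0\le r\le1$. In the variables $\xi_j=rz_j$, the nonlinear part of $F$ is

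$$c\sum_j\Big|r\xi_j-\frac{\xi_{j-1}^2}{2R_{j-1}}\Big|^2 .$$

Put $b_j=\max(1,rR_j)$. For $j\ge1$, replace $\xi_j$ by $b_j\chi(\xi_j/b_j)$, where $\chi$ is smooth, compactly supported, and the identity on the disc of radius two. This changes nothing near $\Omega$.

We have $b_j\le b_{j-1}\le2b_j$, $b_j\le R_j$, and $b_0=rR_0$. So the $j$th summand is $b_j^2$ times a function of its variables divided by $b_j$, and each derivative of that function is uniformly bounded. Its derivatives of order $l\ge2$ are thus $O_l(b_j^{2-l})=O_l(1)$.

Each variable occurs in at most two summands, so the same bound holds for the operator norms of the sum. Hence $F\in\mathcal F_p$ for a constant $c$ that depends only on $p$.

The dilated $\Omega$ contains no $\epsilon$-stationary point. By Lemma A.3, the number of arcs is at least

$$\tau_*/S\ \ge\ c_p'\,k^{-1}A^{-1/3}n^{-2/3}\epsilon^{-4/3}\ \ge\ c_p\,\sigma^{2/3}\big(k\epsilon\log(1/\epsilon)\big)^{-4/3}.\qquad\square$$

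### A.8 Monotone arcs without sufficient decrease

*Proof of Theorem 5(a).* Let $R=s-\sin t$ and $U=R^2-\mu t$, and start at the origin. Until $t$ reaches $1/\mu$, a monotone chain has $R^2\le\mu t\le1$ and lowers $U$ by at most $1$. Cut off $s$ outside $[-3,3]$ and level off the linear term beyond $t=1/\mu$. A constant multiple of $U$ is then in $\mathcal F_p$.

Differentiation along $(1,\cos t)$ gives $|\nabla U|\ge\mu/\sqrt2$. With a suitable $\mu\asymp\epsilon$, the chain must therefore reach $t=1/\mu$.

On the way it crosses $O(1/\mu)$ intervals on which $|\sin t|\ge\frac12$, of total length at least $1/(2\mu)$. Cut out one crossing of each. This adds $O(1/\mu)$ pieces to the chain. On a piece with $t$-extent $h$, a second difference gives $\operatorname{osc}R\ge h^2/16$. If the piece lowers $U$ by $\Delta$, monotonicity gives

$$h^4/1024\le\operatorname{osc}R^2\le\Delta+\mu h .$$

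For a large constant $K$, pieces with $h\ge K\mu^{1/3}$ have $\Delta\ge4\mu h$, so their total extent is at most $1/(4\mu)$. Covering the rest takes $\Omega(\mu^{-4/3})$ pieces. □

*Proof of Theorem 5(b).* We use the quantitative Sard theorem for polynomials (Yomdin, 1983): the values of $P$ on $\{|x|\le L,\ |\nabla P|\le G\}$ lie in at most $J'$ intervals of length at most $C'LG$, where $J'$ and $C'$ depend only on $d,p$.

Let $N(G)$ be the worst-case number of arcs needed to reach gradient norm $G$ from a point of the initial sublevel set. It is zero once $G$ exceeds a constant.

Fix $K>1$ with $J'K^{-1/m}\le\frac12$. First reach gradient norm $KG$. Then apply Proposition A.2 with $w=\epsilon=G$ and $\beta=1/m$, at most $\lceil C'LK\rceil+1$ times. This reaches gradient norm $G$ or descends below one of the $J'$ intervals for the threshold $KG$. After at most $J'$ such rounds the first alternative occurs. Hence

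$$N(G)\le J'\big(N(KG)+O(G^{-1/m})\big),$$

and iterating gives $N(\epsilon)=O(\epsilon^{-1/m})$. □

For part (c), write $R=(s_j-t^j)_{j=2}^{k+1}$. We must rule out long arcs that wind around the floor with $|R|$ almost constant.

**Lemma A.4.** *Let an arc lie in $\{V_\mu\le4\mu\}$, and put $h=\max|t'|$. If $\mu$ is small and $h\ge\mu^{1/m}$, then $\operatorname{osc}|R|^2\gtrsim h^{2k+2}$.*

*Proof.* Shift the parameter $z$ so that $|t'(0)|=h$. Write $v=t-t(0)=\sum_{i=1}^ka_iz^i$, and let $b_n$ be the norm of the coefficient of $z^n$ in $R$. We denote coefficients by $[z^n]$.

Equivalence of norms gives $b_n\lesssim\sqrt\mu\le h^{k+1/2}$. The $s_j$ have degree at most $k$ and $|t(0)|\le3$, so binomial expansion gives

$$b_n\asymp\max_{2\le j\le k+1}\big|[z^n]v^j\big|\qquad(n>k). \tag{A.6}$$

In particular $h^{k+1}\lesssim b_{k+1}\lesssim\sqrt\mu$, so $h$ is small.

**The scale of the parametrization.** Let $q$ be the largest of $h$ and the numbers $(|a_i|/h)^{1/(i-1)}$, $i\ge2$. Then $v(z)=(h/q)\,w(qz)$, where the coefficients of $w$ satisfy $|w_1|=1$ and $|w_i|\le1$. We claim that

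$$b_n\lesssim h^2q^{n-2}\quad(n>k),\qquad b_{k+1}\gtrsim h^kq. \tag{A.7}$$

The first bound follows from (A.6), and the second is known if $q=h$. If $q>h$, some $|w_i|=1$ with $i\ge2$. For any such $w$, let $i\ge2$ be the least index with $w_i\ne0$, and put $j=k+2-i$. Then $[z^{k+1}]w^j=jw_1^{j-1}w_i\ne0$. By compactness, $\max_{2\le j\le k}|[z^{k+1}]w^j|\gtrsim1$, which proves the claim. It follows that $q\lesssim h^{1/2}$.

**A coefficient that cannot cancel.** Choose $Z\asymp h^{-1/(2k+2)}$ so that $b_{k+1}Z^{k+1}>b_0$ and one term $b_nZ^n$ exceeds every other by a large constant factor. This is possible because each pair of indices excludes an interval of $\log Z$ of bounded length.

Then $n\ge1$, and the coefficient of $z^{2n}$ in $|R|^2$ is at least $b_n^2/2$. So $\operatorname{osc}|R|^2\gtrsim b_n^2$. It remains to prove $b_n\gtrsim h^{k+1}$.

If $n\le k+1$, then $b_n\ge b_{k+1}\gtrsim h^{k+1}$.

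If $n>2k$, then $v^j=v\cdot v^{j-1}$ and (A.6) give $b_n\lesssim\sum_i|a_i|b_{n-i}$. Since $|a_i|Z^i\le hZ(qZ)^{i-1}$ tends to zero with $h$, the term $b_nZ^n$ cannot dominate.

Finally let $n=k+1+i$ with $1\le i\le k-1$, and put $\eta=q/h\ge1$. Dominance and (A.7) give

$$h^{k+1}\eta\lesssim b_nZ^i\lesssim h^{k+1}(hZ)^i\eta^{k+i-1}.$$

Here $hZ\asymp Z^{-m}$ and $k+i-2\le m$, so $\eta\gtrsim Z^i$. The first inequality now gives $b_n\gtrsim h^{k+1}$. □

*Proof of Theorem 5(c).* A monotone chain stays in $\{V_\mu\le4\mu\}$, where $|1-t|\le2$. If an arc lowers $V_\mu$ by $\Delta$, then $\operatorname{osc}|R|^2\le\Delta+4\mu h$. By Lemma A.4, for a large constant $K$ the arcs with $h\ge K\mu^{1/m}$ have $\Delta\ge8\mu h$. The total decrease is at most $4\mu$, so these arcs advance $t$ by at most $\frac12$. Reaching $t\ge0$, and hence reaching $V_\mu\le\mu$, takes at least $\mu^{-1/m}/(2K)$ arcs.

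On the sublevel set, $|\nabla V_\mu|\asymp|R|+\mu|1-t|$. So for a small constant $c$, every $c\mu$-stationary point there has $V_\mu\le\mu$. Part (b) with $\epsilon=c\mu$ gives the matching upper bound, and the lower bound just proved shows that the order in (b) is sharp. □
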